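# Weakest Edges of Global and Local Minimizers in Isotropic Nonconvex Image Restoration

Claude

*Autonomous unpublished manuscript*

*Abstract*—Least squares regularized by the $p$th power of the Euclidean norm of the forward discrete gradient, $0<p<1$, produces images whose nonzero gradients exceed a positive threshold. We study the best threshold valid for all data on square images with $N$ pixels, for a fixed regularization parameter and observation operators of norm at most one. For anisotropic regularization this threshold is at least of order $N^{-1/(2-p)}$. For global minimizers of the isotropic energy, we prove that its decay exponent is always strictly less than $1/(1-p)$ and is asymptotic to $1/(1-p)$ as $p\to1$. The examples are denoising problems with a unique global minimizer and data bounded independently of $N$. For local minimizers with unrestricted data, the threshold decays polynomially when $p\le3/4$, and it equals $(1-p)^{\Theta(N)}$ when $p\ge0.85$.

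*Index Terms*—Edge recovery, global minimizers, image restoration, isotropic regularization, lower bound theory, nonconvex nonsmooth regularization.

## I. INTRODUCTION

An $n\times n$ image $f\in\mathbb R^N$, $N=n^2$, is often estimated from noisy linear observations $g$ by minimizing

$$J(f)=\|Hf-g\|^2+\beta\,\Phi(f),\qquad \Phi(f)=\sum_i|D_if|^p,\qquad 0<p<1. \tag{1}$$

Here $H$ is the observation matrix, the norms are Euclidean, and

$$D_if=\big(f_{i+(1,0)}-f_i,\ f_{i+(0,1)}-f_i\big).$$

Pixels are indexed by row and column, and a difference that leaves the image is set to zero. The attraction of (1) is that every gradient of a minimizer either vanishes or exceeds a threshold, so that flat regions can be told apart from edges. The value of this guarantee depends on how the threshold behaves as the image grows.

### A. Edge Thresholds in Earlier Work

The anisotropic energy applies the power to each difference separately. Thresholds for it were obtained by Nikolova [2] and, with box constraints, by Chen, Ng and Zhang [3]. See [4] for the counterpart in sparse recovery. When $\beta=1$ and $\|H\|\le1$, inserting the indicator of a level set into the second-order optimality condition shows that every nonzero difference of an anisotropic local minimizer is at least

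$$\left(\frac{p(1-p)}{2N}\right)^{1/(2-p)}. \tag{2}$$

For every $p$, this decays more slowly than $1/N$.

Nikolova, Ng and Tam [1, Th. 2] stated a threshold for isotropic energies, including (1). Their formula involves the smallest nonzero gradient of the minimizer itself, so it cannot be evaluated in advance. Uniform thresholds for isotropic models were later obtained by Zeng and Wu [5], [6], and first-order test vectors are used in [7], [8]. An account of this literature is given in [8]. Thus positivity of the threshold is known. We are not aware of earlier work that determines its order in $N$ for (1), or decides whether the order in (2) carries over.

### B. Contributions

The order in (2) does not carry over, even for global minimizers. As $p\to1$, these can have edges of height $N^{-(1-o(1))/(1-p)}$. We prove that this exponent is asymptotically optimal and that the term $o(1)$ cannot be removed. For local minimizers, the order in (2) fails for every $p$, and the decay changes from polynomial to exponential between $p=3/4$ and $p=0.85$. These results show how far [1, Th. 2] can be strengthened.

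The mechanism is particular to isotropy. The function $z\mapsto|z|^p$ is concave along $z$ but convex across it. An edge can therefore stabilize a weaker edge at a point where three regions meet, and this effect can be repeated.

The theorems are stated in Section II and the examples are built in Section III. Section IV contains concluding remarks, and the proofs are in the Appendix.

## II. SIZE OF THE EDGE THRESHOLDS

We assume throughout:

- **H1:** $J$ is given by (1) on an $n\times n$ image with $n\ge2$.
- **H2:** $\beta=1$ and $\|H\|\le1$.

H2 is a normalization. For general $\beta$ and $H\neq0$, heights are multiplied by $(\beta/\|H\|^2)^{1/(2-p)}$.

Let $\theta_{\rm glob}(p,N)$ be the infimum of the nonzero values $|D_i\hat f|$ over all such $H$, all $g$, and all global minimizers $\hat f$. Define $\theta_{\rm loc}(p,N)$ in the same way with local minimizers. We write

$$\delta=1-p .$$

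### A. Global Minimizers

The first theorem is proved in Appendix A. Part i) is a first-order estimate of a familiar kind (cf. [4], [7], [8]). Part ii) improves it by a power of $N$.

**Theorem 1:** Let $0<p<1$.

i) We have $\theta_{\rm glob}(p,N)\ge (p/(4N))^{1/(1-p)}$.

ii) There are $c,\eta>0$, depending only on $p$, such that $\theta_{\rm glob}(p,N)\ge c\,N^{-1/(1-p+\eta)}$.

Our main result shows that little more is possible when $p$ is close to one. It is proved in Appendix D.

**Theorem 2:** Let $H=I$, and suppose that one of the following holds.

i) $\gamma=(1-\varepsilon)/(1-p)$, where $0<\varepsilon<1$ and $p_\varepsilon\le p<1$. Here $p_\varepsilon<1$ is a constant depending only on $\varepsilon$.

ii) $\gamma=7/5$ and $4/5\le p<1$.

Then for all sufficiently large $n$ there are data $g$, with $\|g\|_\infty$ bounded independently of $n$, such that $J$ has a unique global minimizer $\hat f$ and

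$$0<|D_i\hat f|\le N^{-\gamma}\quad\text{for some }i.$$

Put $\gamma(p)=\limsup_{n\to\infty}\log(1/\theta_{\rm glob})/\log N$. Theorems 1 and 2 give

$$\gamma(p)<\frac1{1-p}\quad(0<p<1),\qquad \lim_{p\to1}\,(1-p)\gamma(p)=1. \tag{3}$$

The same holds with $\liminf$ in the definition of $\gamma(p)$.

### B. Local Minimizers

The next two theorems are proved in Appendices B and E.

**Theorem 3:**

i) For $0<p<1$, we have $\theta_{\rm loc}(p,N)\ge p\,\big((1-p)/128\big)^N$.

ii) Suppose that $0<h<1-p/2$ and $0.98\log(1/h)<\arctan\sqrt{1-p}$. Then, for some $c=c(p,h)>0$,
$$\theta_{\rm loc}(p,N)\ge c\,N^{-1/(2-p-2h)}.$$
The value $h=0.624$ is admissible for every $p\le3/4$.

**Theorem 4:** The following bounds are witnessed by strict local minimizers with $H=I$.

i) Let $0<p<1$, and let $d$ be an integer with $\frac9{16}3^{2-p}\le d<3^{2-p}$. Such an integer exists, and
$$\theta_{\rm loc}(p,N)\le N^{-\log3/\log d+o(1)},\qquad\text{where }\ \frac{\log3}{\log d}>\frac1{2-p}.$$

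ii) There are absolute constants $c>0$ and $N_0$ such that $\theta_{\rm loc}(p,N)\le(1-p)^{cN}$ whenever $0.85\le p<1$ and $N\ge N_0$.

Consequently, up to absolute constant factors,

$$\log\frac1{\theta_{\rm loc}(p,N)}\asymp N\log\frac1{1-p}\qquad(0.85\le p<1,\ N\ge N_0). \tag{4}$$

*Example 1:* For $p=1/2$, the choices $h=0.54$ and $d=3$ give $cN^{-2.4}\le\theta_{\rm loc}\le N^{-1+o(1)}$. The anisotropic bound (2) has order $N^{-2/3}$.

*Remark 1:* The data in Theorem 4 are not claimed to be bounded. By (11) below, applied to a level set, a local minimizer with a gradient of size $\kappa>0$ satisfies $p\kappa^{-\delta}\le2\sqrt{2N}\,\|H\hat f-g\|$. Exponentially weak edges therefore require exponentially large residuals.

## III. CONSTRUCTION OF THE EXAMPLES

The pixels used by $D_i$ form *cell* $i$, whose *center* is pixel $i$. The Hessian of $|z|^p$ at $z\ne0$ is the quadratic form

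$$Q_z(w)=p|z|^{p-2}\big(w_\perp^2-\delta\,w_\parallel^2\big), \tag{5}$$

where $w_\parallel$ and $w_\perp$ are the components of $w$ along and across $z$.

### A. From Networks to Images

A *network* consists of a finite set $V$ of nodes and a finite family of junctions. A junction $\tau$ has three distinct nodes: a center $c$ and two arms $a,b$. For $x\in\mathbb R^V$, put

$$D_\tau x=(x_a-x_c,\ x_b-x_c).$$

The *degree* of the network is the largest number of junctions containing one node. The network *fits* in a grid graph if its node–junction incidence graph is a minor of that grid.

We represent each node by a region of pixels and each junction by one cell. Part iii) of the next lemma says that a region cannot be torn apart cheaply. Lemmas 1–3 are proved in Appendix C.

**Lemma 1:** For every $\Delta$ there is a $K$ with the following property. Suppose that a network of degree at most $\Delta$ fits in the $k\times k$ grid and that $n\ge Kk$. Then the $n\times n$ image contains disjoint pixel sets $P_a$, pixels $z_a\in P_a$ ($a\in V$), and disjoint cells $i_\tau$ such that:

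i) The center of $i_\tau$ lies in $P_c$, and its other pixels lie in $P_a$ and $P_b$. These three pixels are called *terminals*. Every other cell contained in $\bigcup_aP_a$ lies in a single $P_a$.

ii) Let $\Phi_a(u)$ be the sum of $|D_iu|^p$ over the cells contained in $P_a$. If $\Phi_a(u)=0$, then $u$ is constant on $P_a$.

iii) For every image $u$ and node $a$ there is a pixel $z_a'\in P_a$ with
$$\Phi_a(u)\ge\sum_{\text{terminals }z\in P_a}|u_z-u_{z_a'}|^p+\tfrac1{10}|u_{z_a}-u_{z_a'}|^p .$$

To certify global optimality we use a norm slightly smaller than the Euclidean one:

$$\nu(s,t)=\max\{|\alpha s-\alpha't|:\ \alpha,\alpha'\ge0,\ \alpha^2+\alpha'^2=1\}.$$

It equals $\sqrt{s^2+t^2}$ if $st\le0$, and $\max\{|s|,|t|\}$ if $st\ge0$. The energy of the network is

$$E(x)=\sum_\tau\nu(D_\tau x)^p.$$

**Lemma 2:** In the setting of Lemma 1, let $H=I$ and $y\in[0,1]^V$. Let $f$ equal $y_a$ on each $P_a$ and $3$ elsewhere.

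i) Suppose that at each junction the center value of $y$ lies in the closed interval between the arm values. Suppose also that, for some $q\in\mathbb R^V$ with $\|q\|_\infty\le C_0$,
$$E(x)\ge E(y)+\langle q,x-y\rangle-C_0\|x-y\|^2\quad\text{for all }x. \tag{6}$$
Then there are $s>0$, depending only on $p$ and $C_0$, and data with $\|g\|_\infty\le4s$, such that $sf$ is the unique global minimizer of $J$.

ii) Suppose instead that
$$\sum_{\tau:\,D_\tau y\ne0}Q_{D_\tau y}(D_\tau x)\ge-8\|x\|^2 \tag{7}$$
for every $x$ such that $D_\tau x=0$ whenever $D_\tau y=0$. Then $16^{1/(2-p)}f$ is a strict local minimizer of $J$ for suitable data.

### B. Cascades

A *link* between nodes $a$ and $b$ is a junction whose third node belongs to no other junction. There are two kinds.

- In a link of the *first kind*, $a$ is the center. Its energy is at least $|x_a-x_b|^p$, with equality when the third node has value $x_a$.
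- In a link of the *second kind*, the third node is the center. Its energy is at least $2^{-p/2}|x_a-x_b|^p$, with equality when that node has value $(x_a+x_b)/2$.

Take a rooted tree with all leaves at level $0$ and the root at level $L\ge1$, in which each vertex at level $k\ge1$ has $d_k$ children. Give each vertex $w$ two nodes $w^+$ and $w^-$. For every child $w$ at level $k-1$, with parent $w'$, introduce:

- one *active junction*, with center $w'^+$ and arms $w^+$ and $w'^-$;
- $A_k$ links of the first kind and $B_k$ links of the second kind between $w^+$ and $w'^+$;
- $A_k+B_k+1$ links of the first kind between $w^-$ and $w'^-$.

We may also join the two nodes of the root by links of the first kind, called *root links*. The resulting network is a *cascade*. We write

$$U_w=x_{w^+}-x_{w^-},\qquad M_k=A_k+2^{-p/2}B_k .$$

**Lemma 3:** Suppose that $d_k$, $A_k$, $B_k$ and the number of root links are bounded by a constant, and that the tree has $T$ vertices. Then the cascade has bounded degree and fits in a square grid with $O(LT)$ vertices. If all $d_k=1$, all $A_k=B_k=0$, and there are no root links, then $O(L)$ vertices suffice.

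### C. Globally Optimal Cascades

By homogeneity, minimizing the energy of a cascade reduces to one scalar problem per level, as in the series–parallel reduction of a resistor network. Define

$$\chi_{M,W}(\rho)=M|1-\rho|^p+\nu(1-\rho,-\rho)^p+W|\rho|^p,\qquad\rho\in\mathbb R. \tag{8}$$

**Lemma 4:** Let a cascade have $W_L\ge1$ root links. For $k=L,\dots,1$, put
$$W_{k-1}=\min_\rho\chi_{M_k,\,W_k/d_k}(\rho),$$
and suppose that this minimum is attained at some $\rho_k\in(0,1)$. Then some $y$ satisfies the hypotheses of Lemma 2 i) with $C_0=2W_0$, and $|D_\tau y|=\rho_1\cdots\rho_L$ at the root links.

The next lemma is the source of the exponent $1/(1-p)$. At each level the height is multiplied by roughly $\lambda$, while the weight $W$ grows only by a factor of roughly $\lambda^{-\delta}$. The tree needs to branch only when the weight has doubled.

**Lemma 5:** Fix $\Lambda>0$ such that $\lambda=e^{-\Lambda}$ satisfies $\bar\rho:=4\lambda(\Lambda+4)<1$. The following holds for all sufficiently small $\delta>0$. For every $W\in[\lambda/\delta,2\lambda/\delta]$ there are integers $A,B\ge0$ such that $M=A+2^{-p/2}B\le3\lambda/\delta$, the function $\chi_{M,W}$ attains its minimum in $(0,\bar\rho)$, and

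$$W\le\min\chi_{M,W}\le\big(1+\delta(\Lambda+4)\big)W\le\tfrac32W. \tag{9}$$

Both lemmas are proved in Appendix D.

### D. Locally Optimal Cascades

Local optimality follows from a discrete inequality of Hardy type, proved in Appendix E.

**Lemma 6:** Consider a cascade with $d_k=d$, $A_k=B_k=0$, and no root links. Let $0<\rho<1/2$ and $\ell=(d\rho^{2-p})^{1/2}$, and suppose that

$$\ell\le1,\qquad\rho\ge\delta(1-\rho)(1-2\rho),\qquad \ell-\rho\ge\sqrt\delta\,\big(1-\rho-(1-2\rho)\ell\big). \tag{10}$$

Put $y_{w^+}=\rho^k$ for $w$ at level $k$, and $y=0$ at all other nodes. Then (7) holds.

## IV. CONCLUDING REMARKS

For the power potential, (3) and (4) describe the strongest data-independent form that [1, Th. 2] can take when $p$ is near one. Weak edges are not only an artifact of local minimization: they occur in unique global minimizers of denoising problems with bounded data. The examples are worst cases, and we make no claim about natural images.

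Two questions remain open. One is the exact value of $\gamma(p)$ for fixed $p$. The other is whether a single critical value between $3/4$ and $0.85$ separates the two regimes for local minimizers.

## APPENDIX

Let $\hat f$ be a nonconstant local minimizer. Put $r_i=|D_i\hat f|$, and let $\kappa$ be the smallest nonzero $r_i$.

Suppose that $v$ is obtained by applying one scalar function to every pixel of $\hat f$. Then $D_iv=0$ whenever $r_i=0$, so $J(\hat f+sv)$ is smooth near $s=0$. As in [1] and [2], this gives

$$2\langle H\hat f-g,Hv\rangle+p\sum_{r_i>0}r_i^{p-2}\langle D_i\hat f,D_iv\rangle=0, \tag{11}$$

$$2\|v\|^2+\sum_{r_i>0}Q_{D_i\hat f}(D_iv)\ge0. \tag{12}$$

We use the subadditivity of $t\mapsto t^p$ without further mention.

### A. Proof of Theorem 1

Let $\hat f$ be a global minimizer, and let $v^t$ be the indicator of $\{\hat f>t\}$. We say that $t$ *cuts* a difference, or a cell, if $v^t$ is not constant on it. For $r_i>0$ put

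$$a_i(t)=r_i^{p-2}\langle D_i\hat f,D_iv^t\rangle .$$

This is $r_i^{p-2}$ times the sum of the absolute values of the cut differences of cell $i$. Hence

$$a_i\ge0,\qquad\int a_i(t)\,dt=r_i^p,\qquad\max_ta_i(t)\ge r_i^{-\delta}/\sqrt2. \tag{13}$$

By (11), we have $0\le J(\hat f+v^t)-J(\hat f)\le N-p\sum_ia_i(t)+\sqrt2N$. Thus

$$\sum_ia_i(t)\le(1+\sqrt2)N/p\quad\text{for all }t. \tag{14}$$

Together with (13), this proves i).

For ii), we lift the level set by an arbitrary amount $s>0$. The quantity

$$|D_i(\hat f+sv^t)|^p-r_i^p-ps\,a_i(t)$$

is at most $\sqrt2s^p-ps\,a_i(t)$. By Taylor's formula and (5), it is also at most $s^2r_i^{p-2}$, because lifting does not decrease the norm of the gradient. Use the first bound when $r_i\le s$ and the second otherwise. Global minimality and (11) give

$$p\sum_{0<r_i\le s}a_i(t)\le Ns+\sqrt2\sum_{i\text{ cut by }t}r_i^{-\delta}\min\{(r_i/s)^\delta,\ s/r_i\}. \tag{15}$$

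Put $S=\sum_{l\in\mathbb Z}2^{-\delta|l|/2}$. Choose an integer $m$ with $pm\ge111S^2+1$, and then $\eta\in(0,\delta/2]$ with $2^{m\eta}\le1+2^{-m}$. Define

$$F(s)=\max_t\sum_{0<r_i\le s}a_i(t).$$

This is a nondecreasing step function that vanishes for $s<\kappa$. Choose $\sigma$ maximizing $F(\sigma)\sigma^{-\eta}$, and a level $t$ attaining $F_*:=F(\sigma)$. Then

$$F(2^j\sigma)\le2^{j\eta}F_*\qquad(j\in\mathbb Z).$$

Let $\mu_j$ be the sum of $r_i^{-\delta}$ over the cells cut by $t$ with $2^{j-1}\sigma<r_i\le2^j\sigma$. For these cells, $a_i$ is supported within distance $2^{j+1}\sigma$ of $t$. Integrating and using (13) gives $\sum r_i^p\le2^{j+2}\sigma F(2^j\sigma)$. Therefore

$$\mu_j\le8\cdot2^{j\eta}F_*. \tag{16}$$

We next show that

$$\sum_{j=3}^m\mu_j\le5F_*. \tag{17}$$

Divide the cells contributing to this sum into two classes.

- Suppose that $a_i(t)\ge\sigma r_i^{p-2}$. Then $r_i^{-\delta}\le2^ma_i(t)$. Since $t$ attains $F(\sigma)$, these cells contribute at most $2^m(F(2^m\sigma)-F_*)\le F_*$.
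- Otherwise, a cut difference is smaller than $\sigma$ in absolute value, so the center value is within $\sigma$ of $t$. Since $r_i>4\sigma$, the other difference exceeds both $3\sigma$ and $r_i/\sqrt2$ in absolute value. It is therefore cut by $t+2\sigma$ or by $t-2\sigma$. These cells contribute at most $2\sqrt2F(2^m\sigma)\le4F_*$.

This proves (17). Summing (15) over $s=2^k\sigma$, $1\le k\le m$, yields

$$pmF_*\le2^{m+1}N\sigma+3\sum_j\mu_j\sum_{k=1}^m2^{-\delta|j-k|}.$$

By (17), the indices $3\le j\le m$ contribute at most $5SF_*$ to the double sum. For any other $j$, let $l$ be its distance from $[1,m]$. The inner sum is at most $S2^{-\delta l}$, and (16) gives $\mu_j\le16\cdot2^{\delta l/2}F_*$. These indices contribute at most $16S(S+1)F_*$.

The double sum is thus at most $37S^2F_*$, and the choice of $m$ gives $F_*\le2^{m+1}N\sigma$. Use this bound if $\sigma\le1$, and (14) if $\sigma>1$. In both cases $F_*\sigma^{-\eta}\le C(p)N$. Finally, by (13),

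$$\kappa^{-\delta-\eta}/\sqrt2\le F(\kappa)\kappa^{-\eta}\le C(p)N. \qquad\blacksquare$$

### B. Proof of Theorem 3

Fix a cell with $r_i=\kappa$, and let $t_0$ be the value of $\hat f$ at its center.

*Proof of i).* Let $t_1<\dots<t_m$ be the distinct positive values of $|\hat f-t_0|$, so that $m\le N-1$. Put $\epsilon=\sqrt\delta/8$ and define

$$e_m=1,\qquad e_j/e_{j+1}=\max\{t_j/t_{j+1},\ \epsilon\}.$$

Let $v=\pm e_j$ where $\hat f-t_0=\pm t_j$, and $v=0$ where $\hat f=t_0$. Then $\|v\|^2\le N$ and $e_1\ge\epsilon^{N-2}$.

Consider a cell with $r_i>0$. Let $t_j$ be the largest value of $|\hat f-t_0|$ on it, and put $\sigma=e_j/t_j$. If $v=\sigma(\hat f-t_0)$ on the cell, then $D_iv$ is parallel to $D_i\hat f$.

Otherwise, at every pixel where equality fails, the corresponding index $l$ satisfies $\sigma t_l\le e_l\le\epsilon e_j$. It follows that

$$r_i\ge(1-\epsilon)t_j/\sqrt2,\qquad|D_iv-\sigma D_i\hat f|\le2\sqrt2\,\epsilon e_j .$$

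In both cases, the sine of the angle between $D_iv$ and $D_i\hat f$ is at most $4\epsilon/(1-\epsilon)\le5\epsilon$. By (5),

$$Q_{D_i\hat f}(D_iv)\le p\,r_i^{p-2}(50\epsilon^2-\delta)|D_iv|^2\le-\frac{p\delta}5r_i^{p-2}|D_iv|^2 .$$

At the fixed cell, $|D_iv|\ge e_1$. Hence (12) gives

$$\kappa^{2-p}\ge\frac{p\delta}{10N}\left(\frac\delta{64}\right)^{N-2}\ge p\left(\frac\delta{128}\right)^N .$$

The right side is less than one and $2-p>1$, so i) follows.

*Proof of ii).* Let $\xi(x)=x\log|x|$, with $\xi(0)=0$. We first prove a quantitative form of the classical fact that $\xi$ lies in the Zygmund class:

$$\text{on an interval of length }l,\ \xi\text{ differs from its chord by at most }0.49\,l. \tag{18}$$

Since $\xi(lx)/l-\xi(x)$ is linear, we may take $l=1$. Among intervals without $0$ in their interior, $|\xi''(x)|=1/|x|$ shows that $[0,1]$ is a worst case, with deviation $1/e$.

Now consider $[-m,1-m]$ with $0<m<1$. Since $\xi$ is odd, it suffices to bound the chord minus $\xi$ from above. The chord is $b(m)-s(m)x$, where

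$$b(m)=m(1-m)\log\frac{1-m}m,\qquad s(m)=-m\log m-(1-m)\log(1-m).$$

On $[-m,0]$, the chord minus $\xi$ is convex, and so is at most $\max\{0,b(m)\}$. For $x\ge0$, it is at most $b(m)+e^{-1-s(m)}$.

If $m\ge1/2$, both bounds are at most $1/e$. On $(0,1/2]$, the function $s$ increases. The function $b$ is concave there, has its maximum between $0.17$ and $0.18$, and is less than $0.225$. Monotonicity therefore gives the following upper bounds, which prove (18).

| range of $m$ | $(0,.035]$ | $[.035,.07]$ | $[.07,.105]$ | $[.105,.5]$ |
|---|---|---|---|---|
| $b(m)$ | .113 | .169 | .202 | .225 |
| $e^{-1-s(m)}$ | .368 | .317 | .286 | .263 |

Let $\psi_h(x)=\operatorname{sign}(x)|x|^h$. The maps $\psi_{e^{-t}}$ form the flow of $\dot x=-\xi(x)$. Apply this flow to the three values of a nonconstant cell. Let $z$ be their gradient and $l$ the length of their range.

The quantity $|\det(z,\dot z)|$ is twice the area of the triangle formed by the three points $(x,\xi(x))$. By (18), it is at most $0.49\,l^2$. Also $|z|^2\ge l^2/2$. Thus $z$ rotates at speed at most $0.98$, and $\psi_h$ turns it through an angle of at most $0.98\log(1/h)<\arctan\sqrt\delta$. Gradients of boundary cells do not turn at all.

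Let $v$ be $\psi_h(\hat f-t_0)$ clipped to $[-1,1]$. On nonconstant cells where $|\hat f-t_0|\le1$ at every pixel, (5) now gives

$$Q_{D_i\hat f}(D_iv)\le-c\,r_i^{p-2}|D_iv|^2,\qquad c=c(p,h)>0.$$

Every other cell contributes at most $128$ to (12). If $r_i\ge1/4$, this follows from $|D_iv|^2\le8$. If $r_i<1/4$, all values of the cell lie on one side of $t_0$ at distance at least $1/2$, so $|D_iv|\le2r_i$.

We may assume $\kappa\le1$. Then the fixed cell is of the first type and has $|D_iv|^2\ge\kappa^{2h}$. Hence (12) gives $c\,\kappa^{p-2+2h}\le130N$, as required.

The last assertion follows from $0.624<5/8$ and $0.98\log(1/0.624)<0.463<\arctan(1/2)$. $\blacksquare$

### C. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Each edge of the pixel lattice is a difference of exactly one cell, which we call its *owner*. For a lattice path $\Gamma$, let $e(\Gamma)$ be the sum of $|D_iu|^p$ over the distinct owners of its edges. A cell owns at most two edges, so

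$$|u_z-u_{z'}|^p\le\sqrt2\,e(\Gamma)\qquad(z,z'\in\Gamma). \tag{19}$$

The factor $\sqrt2$ can be omitted if $\Gamma$ is straight. Paths with no common pixel have no common owner.

We use three kinds of pieces.

- *Stems.* In local coordinates, a junction cell consists of $(0,0)$, $(0,1)$ and $(1,0)$. From these pixels draw straight paths of length $20$, going up, right and left, respectively.
- *Strands.* The far end of a stem belongs to three cells, one of which owns the last edge of the stem. Start two paths there, along edges owned by the other two cells, one for each.
- *Hubs.* Give each node a rectangle of pixels with $2\Delta$ rows and $10\Delta$ columns. Each strand enters the hub of its node from the left and runs across it along a row of its own.

Strands must be disjoint from each other and from the stems, except at their starting points.

These pieces can be placed as follows. A minor model assigns disjoint subtrees of the $k\times k$ grid to the nodes and junctions, and a connecting grid edge to each incidence. Replace each grid vertex by a $K\times K$ block of pixels, and put each hub or junction in one block of its subtree. The blocks of a subtree, glued along its edges, form a disc. Hence the incidences can be drawn as disjoint arcs following the subtrees. Any order of arrival at a hub is acceptable, and the cyclic order at a junction is matched by exchanging its arms if necessary. Double each arc to obtain the strands.

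Each block now contains at most one hub or junction and $O(\Delta)$ disjoint arcs, which cross its sides at equally spaced points. Up to isotopy, there are finitely many such configurations for given $\Delta$. For large $K=K(\Delta)$, all of them can therefore be drawn with lattice paths. We keep the pieces away from the image border, and keep pieces of different nodes at distance at least five, except where three stems meet.

Let $P_a$ be the union of the owners of all edges in the hub, stems and strands of $a$. Near a junction these sets have the following form. Capitals mark the terminals, and dots mark unused pixels.

```
. . c c . .
. . c c . .
. . C A a a
b b B a a a
b b . . . .
```

Apart from the junction cell, every cell that meets two of the sets contains a dot. This proves i). Part ii) holds because $P_a$ is a connected union of overlapping cells.

For iii), let $R$ be $\Phi_a(u)$ minus the sum of $e(\cdot)$ over the stems of $a$. Some column of the hub has $e(\text{column})\le R/(10\Delta)$. Let $z_a'$ be its top pixel, and let $z_a$ be the top left pixel of the hub. The top row gives $|u_{z_a}-u_{z_a'}|^p\le R$.

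Let $z\in P_a$ be a terminal with stem $\Sigma$ and strands $\Gamma,\Gamma'$. Both strands meet the chosen column. Applying (19) to the two routes and averaging gives

$$|u_z-u_{z_a'}|^p\le e(\Sigma)+\frac{e(\Gamma)+e(\Gamma')}{\sqrt2}+\frac R{10\Delta}.$$

The stems and strands have pairwise disjoint sets of owners. Sum over the at most $\Delta$ terminals, and use $1/\sqrt2+1/10+1/10<1$. $\blacksquare$

*Proof of Lemma 2.* For real $t$,

$$|1+t|^p\ge(1+t)(1-\delta t)\ge1+pt-t^2. \tag{20}$$

For $t>-1$, the first inequality follows from $(1+t)^{-\delta}\ge1-\delta t$. For $t\le-1$, the middle term is nonpositive. Applying (20) to the component of $z+w$ along $z$ gives

$$|z+w|^p\ge|z|^p+p|z|^{p-2}\langle z,w\rangle-|w|^2\qquad(|z|\ge1). \tag{21}$$

Call a cell *inner*, *outer* or *mixed* according as all, none or only some of its pixels lie in $\bigcup_aP_a$. Outer cells have $D_if=0$, and mixed cells have $|D_if|\ge2$. We also use $\sum_i|D_iv|^2\le8\|v\|^2$.

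For i), let $u=f+v$. Choose $z_a'$ by Lemma 1, and put $x_a=u_{z_a'}$. The norm $\nu$ is at most the Euclidean norm, and $\nu(1,0)=\nu(0,1)=\nu(1,1)=1$. Hence $\nu(D_\tau x)^p$ is at most $|D_{i_\tau}u|^p$ plus the three terms $|u_z-u_{z_a'}|^p$ belonging to the terminals of $\tau$. By Lemma 1 iii),

$$\sum_{\text{inner}}|D_iu|^p\ge E(x)+\frac1{10}\sum_a|b_a|^p,\qquad b_a=v_{z_a'}-v_{z_a}.$$

At $u=f$, the left side equals $E(y)$, because each center value lies between the arm values.

Now apply (6), noting that $x_a-y_a=v_{z_a}+b_a$ and $\|x-y\|\le\|v\|$. The terms $q_ab_a$ are absorbed by

$$C_0|b|\le\tfrac1{10}|b|^p+C(p,C_0)\,b^2,\qquad\sum_ab_a^2\le2\|v\|^2 .$$

Use (21) on the mixed cells and nonnegativity on the outer cells. We obtain

$$\Phi(f+v)\ge\Phi(f)+\langle G,v\rangle-C_1\|v\|^2\quad\text{for all }v.$$

Here $G$ does not depend on $v$, $\|G\|_\infty\le C_1$, and $C_1$ depends only on $p$ and $C_0$.

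With $\beta=1/(2C_1)$ and data $f+\beta G/2$, the energy (1) at $f+v$ exceeds its value at $f$ by at least $\|v\|^2/2$. Multiplying the image and the data by $s=\beta^{-1/(2-p)}$ restores H2 and proves i).

For ii), take $\beta=1/16$. Let $J_1$ be (1) with the cells where $D_if=0$ omitted. It is smooth near $f$, and we choose the data so that $\nabla J_1(f)=0$.

Suppose that $D_iv=0$ on all omitted cells. Then $v$ has a constant value $x_a$ on each $P_a$, and (7) applies to $x$. Each mixed cell has $Q_{D_if}(D_iv)\ge-|D_iv|^2$. Hence

$$\nabla^2J_1(f)[v,v]\ge(2-16\beta)\|v\|^2=\|v\|^2 .$$

By compactness of the unit sphere, $\frac12\nabla^2J_1(f)[v,v]+A\sum_{\text{omitted}}|D_iv|^2$ is positive definite on $\mathbb R^N$ for large $A$. For small $v$ we have $\beta|D_iv|^p\ge A|D_iv|^2$. Thus $f$ is a strict local minimizer, and rescaling finishes the proof. $\blacksquare$

*Proof of Lemma 3.* The bound on the degree is immediate.

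Give each leaf an interval of columns of sufficiently large constant length. Form the interval of a parent by concatenating those of its children, with one spare column after each. For $w$ at level $k$, represent $w^\pm$ by horizontal segments over its interval, at heights $\pm3(k+1)$.

Represent each link by a vertical segment between the segments of child and parent, with its third node beside it. Represent the active junction of $w$ by the spare column after $w$, strictly between the two segments of the parent. This column is adjacent to $w^+$, $w'^+$ and $w'^-$. Root links use extra columns at the end of the root interval. We obtain a minor model in a grid of height $O(L)$ and width $O(T)$.

In the special case, the incidence graph is a subdivided ladder with pendant vertices. It fits in a grid of height $O(1)$ and width $O(L)$.

Finally, an $a\times b$ grid with $a\le b$ is a minor of a square grid of side $3s$, where $s=\lceil\sqrt{ab}\,\rceil$. Cut it into pieces of length at most $s$, stack them with alternate pieces rotated by a half turn, and join consecutive pieces by nested paths in margins of width $a$. $\blacksquare$

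### D. Proofs of Lemmas 4 and 5 and of Theorem 2

*Proof of Lemma 4.* Consider a child $w$ at level $k-1$ and its parent $w'$. Write $U=U_w$, $U'=U_{w'}$ and $b=x_{w^-}-x_{w'^-}$. The junctions of this tree edge have total energy at least

$$
\begin{aligned}
&M_k|U-U'+b|^p+\nu(U-U'+b,-U')^p+(M_k+1)|b|^p\\
&\qquad\ge M_k|U-U'|^p+\nu(U-U',-U')^p\\
&\qquad\ge W_{k-1}|U|^p-\frac{W_k}{d_k}|U'|^p .
\end{aligned}
$$

The last step uses (8) with $\rho=U'/U$, and is trivial if $U=0$. Sum over the tree edges and add the root links. The sum telescopes to

$$E(x)\ge W_0\sum_{\text{leaves }w}|U_w|^p. \tag{22}$$

Put $y_{w^-}=0$, and $y_{w^+}=\rho_1\cdots\rho_k$ at level $k$. Give the third node of each link its optimal value. Every center value then lies between its arm values. Equality holds in (22) at $y$, with $U_w=1$ at the leaves. Applying (20) with $t=U_w-1$ gives (6) with $C_0=2W_0$. $\blacksquare$

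*Proof of Lemma 5.* Since $\sqrt2$ is irrational, there is a $B_*$ such that the numbers $B/\sqrt2$, for integers $0\le B\le B_*$, meet every arc of length $\lambda/2$ modulo one. For small $\delta$, every closed interval of length $\lambda$ to the right of $B_*$ therefore contains a number $A+2^{-p/2}B$ with integers $A,B\ge0$.

We have $\delta W\ge\lambda$, and $W\to\infty$ as $\delta\to0$. Thus we can choose $M$ of this form so that

$$\zeta:=M+1-W\in[\,\delta(\Lambda+3)W,\ \delta(\Lambda+4)W\,].$$

Then $\zeta\le\bar\rho/2<1$. For small $\delta$, also $M+1\le(1+\delta(\Lambda+4))W\le3W/2\le3\lambda/\delta$.

Write $\chi=\chi_{M,W}$, so that $\chi(0)=M+1$. Since $\lambda<1/2$, we have $\nu(1-\lambda,-\lambda)\le1-\lambda+\lambda^2$. Concavity of the power gives

$$\chi(\lambda)\le(M+1)(1-p\lambda)+\lambda^2+W\lambda^{1-\delta}.$$

Consequently

$$\frac{\chi(\lambda)-\chi(0)}{W\lambda}\le e^{\delta\Lambda}+\delta-(1-\delta)\big(1+\delta(\Lambda+3)\big)=-\delta+O_\Lambda(\delta^2).$$

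Hence $\min\chi<M+1$ for small $\delta$, uniformly in $W$.

For $\rho\le0$ we have $\chi(\rho)\ge M+1$. For $\rho\ge1$ we have $\chi(\rho)\ge1+W>M+1$. For $0<\rho<1$, use $t^p\ge t$ on $[0,1]$ and $\nu(1-\rho,-\rho)\ge1-\rho+\rho^2/2$. These give

$$\chi(\rho)\ge M+1-\zeta\rho+\rho^2/2 .$$

Every minimizer therefore lies in $(0,2\zeta)\subset(0,\bar\rho)$, and $\min\chi\ge M+1-\zeta=W$. $\blacksquare$

*Proof of Theorem 2 i).* Choose $\Lambda$ so large that

$$\frac{\log(1/\bar\rho)}{\Lambda+5}=\frac{\Lambda-\log(4\Lambda+16)}{\Lambda+5}>1-\varepsilon. \tag{23}$$

Fix any $\delta<\lambda$ small enough for Lemma 5.

We build a cascade from the root down, starting with $W_L=\lceil\lambda/\delta\rceil$. Given $W_k\in[\lambda/\delta,3\lambda/\delta]$, put $d_k=2$ if $W_k\ge2\lambda/\delta$, and $d_k=1$ otherwise. Apply Lemma 5 with $W=W_k/d_k$ to obtain $A_k$, $B_k$ and $\rho_k\in(0,\bar\rho)$. By (9), $W_{k-1}$ again lies in $[\lambda/\delta,3\lambda/\delta]$, and

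$$d_k\le e^{\delta(\Lambda+4)}\,W_k/W_{k-1}.$$

The number of leaves is therefore at most $3e^{\delta(\Lambda+4)L}$.

The parameters $d_k,A_k,B_k,W_k$ are bounded independently of $L$. By Lemmas 1 and 3, the cascade can be placed in every square image with

$$N\ge CL^2e^{\delta(\Lambda+4)L},$$

where $C$ does not depend on $L$. For large $N$, we may thus take $L=\lfloor\log N/(\delta(\Lambda+5))\rfloor$.

Lemmas 4 and 2 provide bounded data whose unique global minimizer has a nonzero gradient of size at most $s\bar\rho^L$, with $s$ independent of $N$. By the strict inequality (23), this is at most $N^{-(1-\varepsilon)/\delta}$ for large $N$. $\blacksquare$

*Proof of Theorem 2 ii).* Take $d_k=2$, $A_k=B_k=0$ and $W_L=1$. Suppose that $W_k\in[2^{-1/2},1]$, and put $W=W_k/2$. For $p\ge4/5$,

$$\chi_{0,W}(1/4)\le(5/8)^{2/5}+\tfrac12\,4^{-4/5}<0.994 .$$

Outside $(0,1)$ we have $\chi_{0,W}\ge1$, so the minimum is attained at some $\rho\in(0,1)$. There $R:=\nu(1-\rho,-\rho)\ge2^{-1/2}$. Hence $W_{k-1}\in[2^{-1/2},1]$, and the induction continues.

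The equation $\chi_{0,W}'(\rho)=0$ reads

$$1-2\rho=WR\,(R/\rho)^\delta\ge WR\ge1/4 .$$

Thus every $\rho_k$ is at most $3/8$. The cascade needs $O(L2^L)$ pixels, and $\log(8/3)/\log2>7/5$. Lemmas 4 and 2 finish the proof as before. $\blacksquare$

### E. Proofs of Lemma 6 and Theorem 4

*Proof of Lemma 6.* The links have $D_\tau y=0$. For the vectors $x$ considered in (7), all nodes $w^-$ therefore have the same value.

Put $R^2=(1-\rho)^2+\rho^2\ge1/2$. At an active junction between levels $k$ and $k+1$,

$$D_\tau y=\rho^k(1-\rho,-\rho),\qquad D_\tau x=(U-U',-U'),$$

where $U$ and $U'$ belong to the child and the parent. By (5), this junction contributes $pR^{p-4}\rho^{k(p-2)}\,\omega(U,U')$, with

$$\omega(U,U')=(U'-\rho U)^2-\delta\big((1-\rho)U-(1-2\rho)U'\big)^2 .$$

Write $\omega=aU^2-2bUU'+cU'^2$. The conditions (10) imply $b\ge0$ and $\omega(1,\ell)\ge0$.

Put $\alpha=c-b/\ell$. Then $\alpha\le1$, and

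$$\alpha\ell=(\ell-\rho)+\delta(1-2\rho)\big(1-\rho-(1-2\rho)\ell\big)\ge0 .$$

Using $2UU'\le\ell U^2+U'^2/\ell$ and $a-b\ell=\omega(1,\ell)-\alpha\ell^2$, we obtain

$$\omega(U,U')\ge\alpha\,(U'^2-\ell^2U^2).$$

Since $\ell^2=d\rho^{2-p}$, the weighted terms cancel at every vertex other than the root and the leaves. The root term is nonnegative. As $pR^{p-4}\alpha\ell^2\le4$, the total is at least $-4\sum_{\text{leaves}}U_w^2\ge-8\|x\|^2$. $\blacksquare$

*Proof of Theorem 4.* Whenever (10) holds, Lemmas 6 and 2 give a strict local minimizer with a nonzero gradient of size at most $16\rho^{L-1}$. For $\rho=1/3$, the conditions (10) reduce to

$$\ell\le1,\qquad3\ell-1\ge\sqrt\delta\,(2-\ell). \tag{24}$$

For i), the interval prescribed for $d$ has length greater than one and lies to the right of $1$. It therefore contains an integer $d\ge2$. With $\rho=1/3$ we get $3/4\le\ell<1$, which implies (24). By Lemmas 1 and 3, $O(Ld^L)$ pixels suffice. This proves i).

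For ii), take $d=1$ and $\rho=\min\{1/3,4\delta\}$.

If $1/12\le\delta\le0.15$, then $\rho=1/3$ and $\ell\ge3^{-0.575}>0.53$. Thus (24) follows from $0.59>1.47\sqrt{0.15}$.

If $\delta<1/12$, then $\rho=4\delta$, and the first two conditions in (10) are clear. Moreover $\ell=\sqrt\rho\,\rho^{\rho/8}\ge0.95\sqrt\rho$. The third condition then follows from

$$0.95-\sqrt\rho\ge\tfrac12(1-\rho).$$

This is equivalent to $(1-\sqrt\rho)^2\ge0.1$, which holds for $\rho\le1/3$.

In both cases $\rho\le\delta^{1/3}$. The network does not depend on $p$, so Lemmas 1 and 3 allow $L\ge c_0N$ for large $N$, with an absolute constant $c_0>0$. Hence

$$\theta_{\rm loc}(p,N)\le16\,\delta^{(c_0N-1)/3}\le\delta^{cN}\qquad(N\ge N_0),$$

with absolute constants $c>0$ and $N_0$. $\blacksquare$

## REFERENCES

[1] M. Nikolova, M. K. Ng, and C.-P. Tam, "Fast nonconvex nonsmooth minimization methods for image restoration and reconstruction," *IEEE Trans. Image Process.*, vol. 19, no. 12, 2010.

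[2] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, no. 3, 2005.

[3] X. Chen, M. K. Ng, and C. Zhang, "Non-Lipschitz $\ell_p$-regularization and box constrained model for image restoration," *IEEE Trans. Image Process.*, vol. 21, no. 12, 2012.

[4] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, no. 5, 2010.

[5] C. Zeng and C. Wu, "On the edge recovery property of nonconvex nonsmooth regularization in image restoration," *SIAM J. Numer. Anal.*, vol. 56, no. 2, 2018.

[6] C. Zeng and C. Wu, "On the discontinuity of images recovered by nonconvex nonsmooth regularized isotropic models with box constraints," *Adv. Comput. Math.*, vol. 45, 2019.

[7] C. Zeng, R. Jia, and C. Wu, "An iterative support shrinking algorithm for non-Lipschitz optimization in image restoration," *J. Math. Imaging Vis.*, vol. 61, 2019.

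[8] C. Wu, X. Lin, and Y. Zhao, "On anisotropic non-Lipschitz restoration model: Lower bound theory and convergent algorithm," arXiv:2105.10703, 2021.
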